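# How many points does a chance-constrained probability measure need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under one chance constraint, an optimal probabilistic decision can be concentrated on two points. Under $m$ constraints, $m+1$ points may be needed. How many are needed if each violation level $\alpha_j$ comes with a tolerated level $\beta_j\ge\alpha_j$, and the expected cost may not increase? We first prove that two points suffice for all problems if and only if $s:=\sum_j\alpha_j/\beta_j\le1$. More generally, $1+\lceil s\rceil$ points suffice, and this number is exact for small risk levels. We then determine the number of points up to an absolute constant for every choice of levels. It has the order of

$$1+\min_{t\ge0}\Big[t+\sum_j\min\{\alpha_j/\beta_j,\;e^{-tD(\beta_j\|\alpha_j)}\}\Big],$$

where $D$ is the binary relative entropy. No compactness, continuity or Slater condition is required. In a numerical example, the guarantee improves from 110,003 points to 263.

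## 1. Introduction

Choosing a decision at random can lower the expected cost of a chance-constrained problem. Shen, Wang, Wu, Ito and Imura (2023) formulate this as *chance-constrained probability measure optimization* (CCPMO). Their main result, Theorem 2, reduces CCPMO with one constraint to an optimization over two points and their weights. It assumes compactness, continuity and a Slater-type condition. Many designs, however, have a separate risk level for each failure mode, time step or uncertainty model. The number of points then determines the size of the reduced problem and the number of controllers that must be stored.

Existing bounds follow two streams. The first keeps all constraints exactly and obtains $m+1$ points from Carathéodory-type arguments (Richter, 1957). It includes results for stochastic control (Ono et al., 2016) and for multi-objective decision processes (Main & Randour, 2025). Henrion et al. (2026) give a recent treatment of the underlying extreme points. These bounds do not improve when a safety margin is available.

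The second stream allows an error. Independent sampling needs $O(\varepsilon^{-2}\ln m)$ points for additive error $\varepsilon$ (Althöfer, 1994; Lipton & Young, 1994). For relative error $\varepsilon$ at a common level $a$, it needs $O(a^{-1}\varepsilon^{-2}\ln m)$ points, which Klein and Young (2015) prove optimal in a restricted parameter range. Reis and Rothvoss (2022) use discrepancy theory to obtain additive error $O(\sqrt{\ln(2m/k)/k})$ with $k\le m$ points. The rounding methods of Lovett and Meka (2015) and Bansal (2019) can treat different constraints differently. To our knowledge, no earlier work gives an exact threshold for general margins, or matching bounds for all levels.

This paper provides both. Its contributions are: (a) a necessary and sufficient condition for the two-point reduction under any number of constraints (Section 4.1); (b) the exact number of points for small risk levels, with a sharp range of validity (Section 4.1); (c) an explicit upper bound, and a lower bound matching it up to an absolute constant, for arbitrary levels (Section 4.2).

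## 2. Problem Formulation

### 2.1 CCPMO with several constraints

An *instance* consists of a measurable space $\mathcal X$, a measurable cost $J:\mathcal X\to\mathbb R$, random elements $\xi_1,\dots,\xi_m$, and jointly measurable real functions $h_1,\dots,h_m$, where $m\ge1$. The violation probabilities are

$$v_j(x):=\Pr\{h_j(x,\xi_j)>0\}.$$

Each $h_j$ may be a maximum of several functions, so joint chance constraints are included. Let $M(\mathcal X)$ be the set of probability measures under which $J$ is integrable. The CCPMO problem is

$$\mathcal J^*_\alpha:=\inf_{\mu\in M(\mathcal X)}\int J\,d\mu\quad\text{s.t.}\quad\int v_j\,d\mu\le\alpha_j,\quad j=1,\dots,m.\tag{$P_\alpha$}$$

### 2.2 Decisions concentrated on few points

Let $\mathcal U_k$ be the probability simplex in $\mathbb R^k$. The reduced problem with $k$ points and levels $\beta$ is

$$\mathcal J^k_\beta:=\inf_{(w,x)\in\mathcal U_k\times\mathcal X^k}\sum_iw_iJ(x^{(i)})\quad\text{s.t.}\quad\sum_iw_iv_j(x^{(i)})\le\beta_j\ \ \forall j.\tag{$W^k_\beta$}$$

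A *profile* is a pair $(\alpha,\beta)$ with $0<\alpha_j\le\beta_j<1$ for all $j$. Excluding the endpoints loses nothing. If $\alpha_j=0$, restrict $\mathcal X$ to $\{v_j=0\}$, and if $\beta_j=1$, delete constraint $j$.

**Definition 1.** $K=K(\alpha,\beta)$ is the least $k$ with the following property. In every instance, for every feasible $\mu$ of $P_\alpha$, Problem $W^k_\beta$ has a feasible point of cost at most $\int J\,d\mu$.

In particular, every instance satisfies

$$\mathcal J^*_\beta\le\mathcal J^k_\beta\le\mathcal J^*_\alpha\qquad(k\ge K).\tag{1}$$

**Example 1.** Let $\alpha=(0.06,0.06)$. Three decisions have costs $-1,0,0$ and violation vectors $(1,1)$, $(0.1,0)$, $(0,0.1)$. The weights $(0.01,0.495,0.495)$ are feasible and have negative cost. Every two-point measure of negative cost has a violation probability above $0.1$. Thus two points fail even for $\beta=(0.1,0.1)$. Theorem 1 will show that $0.12$ is the least common tolerated level at which two points always succeed.

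## 3. Existence of finitely supported solutions

This section records standard facts. Richter (1957) proved the following: if $f_1,\dots,f_r$ are integrable under a probability measure on any measurable space, then some finite convex combination of Dirac measures gives them the same integrals.

**Proposition 1.** *$K$ is the least $k$ with the following property. For all $N$, all $V\in[0,1]^{m\times N}$, $c\in\mathbb R^N$ and $p\in\mathcal U_N$ with $Vp\le\alpha$, some $w\in\mathcal U_N$ with at most $k$ nonzero entries satisfies $Vw\le\beta$ and $c\cdot w\le c\cdot p$. Moreover, deleting constraints does not increase $K$.*

*Proof.* Richter's theorem, applied to $J,v_1,\dots,v_m$, reduces any instance and measure to such data. Conversely, the data are realized by $\mathcal X=\{1,\dots,N\}$, $J(i)=c_i$ and $h_j(i,\xi)=v_{ji}-\Phi(\xi)$, where $\xi$ is standard normal with distribution function $\Phi$. For the last claim, fill the deleted rows with zeros. ∎

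Hence, for each $k<K$, there is an instance with a finite decision set and Gaussian noise in which $\mathcal J^k_\beta>\mathcal J^*_\alpha$. In the appendices, $v_j$ denotes row $j$ of $V$.

**Proposition 2.** *Suppose that $\mathcal X$ is a compact metric space, and that $J$ and all $h_j(\cdot,\xi)$ are lower semicontinuous. Then the feasible points of $W^k_\beta$ with cost at most a given number form a compact set. In particular, $W^k_\beta$ attains its minimum if it is feasible.*

*Proof.* By Fatou's lemma, each $v_j$ is lower semicontinuous. The objective and constraint functions of $W^k_\beta$ are therefore lower semicontinuous on the compact set $\mathcal U_k\times\mathcal X^k$. ∎

## 4. CCPMO Problem Reduction

### 4.1 The exact number of points

**Theorem 1.** *Let $s=\sum_j\alpha_j/\beta_j$, and let $k\ge1$ be an integer.*

*(a) If $s\le k$, then $K\le k+1$.*

*(b) If $s>k$ and $\max_j\beta_j\le1/k$, then $K\ge k+2$.*

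*Moreover, $K\ge2$. Consequently, every profile satisfies*

$$K=2\iff\sum_j\alpha_j/\beta_j\le1,$$

*and $K=1+\lceil s\rceil$ whenever $(\lceil s\rceil-1)\max_j\beta_j\le1$.*

The proof is in Appendix A. Part (a) adds the single inequality $\sum_jv_j\cdot w/\beta_j\le k$ to the constraints $Vw\le\beta$. Every $\alpha$-feasible measure satisfies this inequality, and every vertex of the resulting polytope has at most $k+1$ nonzero entries. For a finite list of candidate decisions, the reduction is therefore computed by one linear program.

**Remark 1.** For $m=1$ and $\beta=\alpha$, (1) gives $\mathcal J^2_\alpha=\mathcal J^*_\alpha$. This is Theorem 2 of Shen et al. (2023) without its assumptions. For general $m$, the choice $\beta=\alpha$ gives $m+1$ points. Both special cases are classical. The new content is that constraint $j$ counts only for the fraction $\alpha_j/\beta_j$ of a point, and that this count is exact.

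The restriction $\beta_j\le1/k$ in part (b) cannot be relaxed.

**Proposition 3.** *Let $k\ge2$, $1/k<b<1$ and $\gamma=(b-1/k)/2$. If $\alpha_j=a$ and $\beta_j=b$ for all $j$, and $m\le\gamma^3/(ka)^2$, then $K\le k+1$.*

The proof is in Appendix B. For $b\le1/k$, Theorem 1 says that $k+1$ points can handle exactly $\lfloor kb/a\rfloor$ constraints. For any fixed $b>1/k$, they can handle $\Omega(a^{-2})$ constraints as $a\to0$. A general answer therefore needs a second quantity.

### 4.2 Arbitrary profiles

Let $D(b\|a)=b\ln\frac ba+(1-b)\ln\frac{1-b}{1-a}$ and $D_j=D(\beta_j\|\alpha_j)$. Define

$$S(t):=\sum_{j=1}^m\min\Big\{\frac{\alpha_j}{\beta_j},\,e^{-tD_j}\Big\},\qquad\kappa:=\min_{t\ge0}\,[t+S(t)].$$

**Theorem 2.** *For every profile and every $t\ge0$,*

$$K<\Big(\sqrt t+\sqrt{2+S(t)}\Big)^2.\tag{2}$$

*This bound is optimal up to an absolute constant for every profile:*

$$\frac{\kappa}{3\cdot10^5}\le K<2\kappa+4.\tag{3}$$

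For an integer $t$, the two terms in $S(t)$ are the Markov and Chernoff bounds on the probability that the mean of $t$ independent draws violates constraint $j$. The usual sampling argument needs their sum to be below one, and it does not preserve the cost. Theorem 2 shows that a sum of order $t$ is enough, at no loss in cost, and that no method does substantially better.

The preparations are in Appendix C and the proof is in Appendix D. The ideas and their origins are as follows.

For (2), we minimize a potential that dominates the number of active constraints. Second-order optimality then forces a small support. The potential consists of linear terms and fractional powers of Raghavan's (1988) pessimistic estimators. The eigenvalue count adapts ideas of Levy et al. (2017) and Bansal (2019), and $S(t)$ plays the role of the entropy condition of Lovett and Meka (2015). Friedland (2026) uses variational arguments for spectral sparsification.

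For the lower bound we use random rows, as Klein and Young (2015) do. We first spend some constraints on ruling out large weights. An inequality of Feige (2006) then gives a tail estimate for all remaining weight vectors. Finally, we count vertices as in the scenario approach (Calafiore & Campi, 2006).

**Corollary 1.** *Let $\alpha_j=a$ and $\beta_j=b>a$ for all $j$, and put $D=D(b\|a)$. Then, up to absolute constants,*

$$K\asymp1+\min\Big\{\frac{ma}{b},\ \frac{\ln(2+mD)}{D}\Big\}.$$

**Corollary 2.** *For instances satisfying the assumptions of Proposition 2, Theorem 1(a) and (2) also hold for countably many constraints. In particular, two points suffice if $\sum_{j\ge1}\alpha_j/\beta_j\le1$.*

Both corollaries are proved in Appendix E.

## 5. Numerical Example

We evaluate the bounds for three groups of constraints.

| Group | Number | $\alpha_j$ | $\beta_j$ | $D_j$ |
|---|---|---|---|---|
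| No margin | $2$ | $0.01$ | $0.01$ | $0$ |
| Rare failures | $10^4$ | $10^{-7}$ | $10^{-4}$ | $5.91\cdot10^{-4}$ |
| Service levels | $10^5$ | $0.05$ | $0.15$ | $0.07025$ |

For the first two groups alone, $s=12$ and $11\cdot0.01\le1$. Theorem 1 gives exactly $K=13$, whereas the classical bound is 10,003.

For all three groups, the classical bound is 110,003. The Chernoff and union bounds give nothing for the first group, and they require more than 15,000 samples for the second alone. In contrast, $S(140)<17.36$, so (2) gives $K\le263$.

## 6. Conclusions and Future Work

The two-point reduction holds precisely when $\sum_j\alpha_j/\beta_j\le1$. The same sum gives the exact number of points for small risk levels, and $1+\kappa$ gives its order for every profile. The constant in the lower bound of (3) has not been optimized. Future work includes the exact value of $K$ outside the range of Theorem 1, and an efficient algorithm attaining (2).

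## Appendix A. Proof of Theorem 1

We use the matrix form in Proposition 1 throughout the appendices.

**(a)** The polytope

$$\Pi=\Big\{w\in\mathcal U_N:\ Vw\le\beta,\ \sum_jv_j\cdot w/\beta_j\le k\Big\}$$

contains $p$. Let $w$ be a vertex that minimizes $c\cdot w$. Let $I$ be its support, and let $T=\{j:v_j\cdot w=\beta_j\}$. The last inequality defining $\Pi$ gives $|T|\le k$.

For $u$ supported on $I$, consider the equations

$$\sum_iu_i=0,\qquad v_j\cdot u=0\ \ (j\in T),\qquad\sum_jv_j\cdot u/\beta_j=0.$$

Their rank is at most $k+1$. This is clear if $|T|<k$. If $|T|=k$, then $v_j\cdot w=0$ for all $j\notin T$. These rows therefore vanish on $I$, and the last equation follows from the others.

If $|I|>k+1$, there is a nonzero solution $u$, and $w\pm\epsilon u\in\Pi$ for small $\epsilon>0$. This is impossible at a vertex. Hence $|I|\le k+1$.

**(b)** Take decisions $0,1,\dots,m$. Decision $0$ has cost $-1$ and all the others have cost $0$. Set $v_{j0}=1$, $v_{jj}=k\beta_j\le1$, and $v_{ji}=0$ otherwise. Put

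$$p_0=(1-k/s)\min_j\alpha_j>0,\qquad p_j=(1-p_0)\frac{\alpha_j}{s\beta_j}.$$

Then $p$ is a probability vector and $v_j\cdot p\le p_0+k\alpha_j/s\le\alpha_j$.

Suppose that $c\cdot w\le c\cdot p$ and $Vw\le\beta$. Then $0<w_0<1$, and constraint $j$ gives

$$kw_j\le1-w_0/\beta_j<1-w_0.$$

Since $w_1+\dots+w_m=1-w_0$, at least $k+1$ of these entries are nonzero. Together with $w_0$, this makes at least $k+2$ points.

**The bound $K\ge2$.** Take one decision with cost $-1$ and all risks $1$, and another with cost $0$ and all risks $0$. Giving weight $\min_j\alpha_j$ to the first is feasible and has negative cost. No single decision has both properties at the levels $\beta$.

The equivalence follows by taking $k=1$. For $s>1$, the formula for $K$ follows from (a) with $k=\lceil s\rceil$ and (b) with $k=\lceil s\rceil-1$. ∎

## Appendix B. Proof of Proposition 3

Shift the costs so that $\min_ic_i=0$, and draw $k$ decisions independently from $p$. Let $E$ be the event that, for each $j$, at most one draw has $j$-th risk above $\gamma$. Markov's inequality and a union bound give

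$$\Pr(E^c)\le mk^2(a/\gamma)^2\le\gamma.$$

Since the costs are nonnegative, some outcome in $E$ has average cost at most $c\cdot p/(1-\gamma)$. Give weight $(1-\gamma)/k$ to each of its draws, and weight $\gamma$ to a decision of cost zero. The cost is at most $c\cdot p$, and each risk is at most $\gamma+1/k+\gamma=b$. ∎

## Appendix C. Preparation for Proof of Theorem 2

We use two published inequalities.

- **Feige (2006).** If $X_i\ge0$ are finitely many independent variables with $\mathbb EX_i\le1$, then $\Pr\{\sum X_i<\sum\mathbb EX_i+1\}\ge1/13$.
- **Berry–Esseen, with constant below one (van Beek, 1972).** If $Z$ is binomial with variance $z^2>0$, then $|\Pr\{Z\le\mathbb EZ+xz\}-\Phi(x)|\le1/z$ for all $x$.

Fix integers $k,L\ge1$ and put $n=600\cdot3^Lk$. We consider levels $0<a\le b<1$ with

$$kb\ge1,\qquad k(1-a)\ge1,\qquad kD(b\|a)\le L/1400.\tag{4}$$

**Lemma 1.** *Assume (4), and let $\rho=\frac{b-a}{1-a}+\frac1n$. Then $na\ge1$. Moreover, there is a random vector $Y\in\{0,1\}^n$ that always satisfies $\sum_iY_i\le na$, and such that*

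$$\Pr\{Y\cdot w>b\}\ge e^{-L}/400$$

*for every $w\in\mathcal U_n$ with at most $k$ nonzero entries and $\max_iw_i\le\rho$.*

*Proof.* **Step 1: Entropy estimates.** Write $D=D(b\|a)$. For $0\le x<1-a$, we have $D(a+x\|a)=f(x)+\tilde f(x)$, where

$$f(x)=(a+x)\ln\Big(1+\frac xa\Big)-x,\qquad\tilde f(x)=(1-a-x)\ln\Big(1-\frac x{1-a}\Big)+x.$$

The inequality $0\le y\ln y-y+1\le(y-1)^2$ gives $0\le f(x)\le x^2/a$ and $0\le\tilde f(x)\le x^2/(1-a)$. On $[0,\infty)$, the function $f$ is increasing, and $f(3x)\le9f(x)$ because $f'(3x)\le3f'(x)$.

On $[a,b]$, the second derivative of $D(\cdot\|a)$ is at least $1/(b(1-a))$. Thus

$$(b-a)^2\le2b(1-a)D.\tag{5}$$

Also $D\ge f(b-a)\ge b(\ln(b/a)-1)$, so (4) gives $b/a\le e^{1+L/1400}$. Using $eL\le e^L$, we obtain

$$Lb/a\le3^L.\tag{6}$$

In particular, $na\ge600kb\ge1$.

**Step 2: A tilted parameter.** Define $q\in(b,1)$ by $(1-q)(1+\rho)=1-b$. Then $q-b=\rho(1-q)\le\rho(1-a)$, so

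$$q-a\le2(b-a)+(1-a)/n,\qquad q\le2b.\tag{7}$$

If $b-a\ge(1-a)/n$, then $q-a\le3(b-a)$, and Step 1 gives $D(q\|a)\le9D+18D$. Otherwise $q-a\le3(1-a)/n$, and $D(q\|a)\le(q-a)^2/(a(1-a))\le9/n$. In both cases,

$$kD(q\|a)\le L/50.\tag{8}$$

**Step 3: Change of measure.** Let $B_1,\dots,B_n$ be independent Bernoulli$(a)$ variables. Set $Y=B$ if $\sum_iB_i\le na$, and $Y=0$ otherwise.

Fix $w$ as in the statement, and a set $I$ of size $k$ containing its support. Let $P$ be the law of $(B_i)_{i\in I}$, and let $Q$ be the product Bernoulli$(q)$ law. Under $Q$, the variables $X_i=w_i(1-B_i)/(\rho(1-q))$ have means $w_i/\rho\le1$. The event $\sum X_i<1/\rho+1$ is exactly $B\cdot w>b$.

Put $d=k(q-a)+6\sqrt{kq(1-q)}$ and

$$E=\Big\{B\cdot w>b,\ \sum_{i\in I}B_i\le ka+d\Big\}.$$

The inequalities of Feige and Chebyshev give $Q(E)\ge1/13-1/36$.

Let $\ell=\ln(dQ/dP)$. The nonnegative variable $\ell-1+e^{-\ell}$ has $Q$-mean $kD(q\|a)$. By (8) and Markov's inequality, $Q\{\ell>L+1\}\le1/50$. Therefore

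$$P(E)\ge e^{-L-1}\Big(\frac1{13}-\frac1{36}-\frac1{50}\Big)\ge\frac{e^{-L}}{100}.$$

**Step 4: The remaining coordinates.** Put $\omega=\sqrt{Lkb(1-a)}$. One of $b$ and $1-a$ is at least $1/2$, so (4) gives $\omega^2\ge1/2$. By (4), (5) and (7),

$$d\le2\sqrt{2/1400}\,\omega+\frac1{1800}+6\sqrt2\,\omega\le9\omega.$$

The sum $Z=\sum_{i\notin I}B_i$ has variance $z^2=(n-k)a(1-a)$. Since $n-k\ge576\cdot3^Lk$, (6) gives $z\ge24\omega$. By the Berry–Esseen inequality,

$$\Pr\{Z\le(n-k)a-d\}\ge\Phi(-3/8)-\sqrt2/24>1/4.$$

This event is independent of $E$. When both occur, $Y=B$ and $Y\cdot w>b$. ∎

**Lemma 2.** *If at least $2\cdot10^4\cdot4^Lk$ of the pairs $(\alpha_j,\beta_j)$ satisfy (4), then $K>k$.*

*Proof.* Let $R=10^4\cdot4^L$, so that $n\le kR$. Select $n+kR$ of these constraints. Number them so that the values $\rho_j$ from Lemma 1 are nondecreasing. We use $n$ decisions, zero costs and uniform $p$. The rows of all other constraints are zero.

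For $j\le n$, set $v_{jj}=1$ and $v_{ji}=(n\alpha_j-1)/(n-1)\in[0,1]$ for $i\ne j$. Then $v_j\cdot p=\alpha_j$. For $w\in\mathcal U_n$, the inequality $v_j\cdot w\le\beta_j$ implies

$$1-w_j\ge\frac{1-\beta_j}{1-\alpha_j}\Big(1-\frac1n\Big)\ge1-\rho_j.$$

Thus every $\beta$-feasible $w$ has $\max_iw_i\le\rho_n$.

Draw the next $kR$ rows independently according to Lemma 1. Then $Vp\le\alpha$ always holds.

Suppose that some $\beta$-feasible vector is supported in a set $I$ of size $k$. Consider the polytope in $\mathbb R^I$ defined by $\sum w_i=1$, the $2k$ bounds $0\le w_i\le\rho_n$, and the $kR$ random constraints. It is nonempty, so it has a vertex. This vertex is the unique solution of $\sum w_i=1$ together with $k-1$ of the inequalities taken as equalities.

Now fix $I$ and a choice of $k-1$ inequalities, and condition on the random rows among them. The candidate vertex, if there is one, is then determined. If it obeys the bounds, Lemma 1 applies to each of the other random rows, because $\rho_n\le\rho_j$ for $j>n$. There are at least $k(R-1)$ such rows. The candidate therefore satisfies all of them with probability at most $\exp(-k(R-1)e^{-L}/400)$.

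The number of choices is at most

$$\binom nk\binom{k(R+2)}{k-1}\le\big(e(R+2)\big)^{2k}.$$

Finally,

$$\frac{(R-1)e^{-L}}{400}\ge25(4/e)^L-1\ge24+11L>21+3L\ge2+2\ln(R+2).$$

The union bound is thus less than one. For some realization of $V$, no $\beta$-feasible vector has at most $k$ nonzero entries. ∎

## Appendix D. Proof of Theorem 2

### D.1 Upper bound

For $t=0$, Theorem 1(a) gives $K\le1+\lceil s\rceil<2+S(0)$.

Fix $t>0$ and $\theta\in(0,1)$, and write $S=S(t)$ and $M=t/\theta$. By repeating columns and splitting their weights, we may assume that $y^0:=Mp\in[0,1]^N$. Let

$$\Pi=\Big\{y\in[0,1]^N:\ \sum_iy_i=M,\ \ c\cdot y\le c\cdot y^0,\ \ Vy\le M\beta\Big\}.$$

This compact set contains $y^0$.

**Step 1: The potential.** Let $\mathcal E=\{j:e^{-tD_j}<\alpha_j/\beta_j\}$. For $j\notin\mathcal E$, put $F_j(y)=v_j\cdot y/(M\beta_j)$. For $j\in\mathcal E$, put

$$r_{ji}=v_{ji}\frac{\beta_j}{\alpha_j}+(1-v_{ji})\frac{1-\beta_j}{1-\alpha_j}>0,\qquad F_j(y)=e^{-tD_j}\prod_i(1-y_i+y_ir_{ji})^\theta.$$

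All $F_j$ are smooth and nonnegative on the cube. Let $F=\sum_jF_j$.

For $j\in\mathcal E$, the sum $\sum_ip_ir_{ji}$ is an increasing affine function of $v_j\cdot p$ that equals $1$ at $\alpha_j$. It is therefore at most $1$, and $1+x\le e^x$ gives $F_j(y^0)\le e^{-tD_j}$. For $j\notin\mathcal E$, we have $F_j(y^0)\le\alpha_j/\beta_j$. Hence

$$F(y^0)\le S.\tag{9}$$

Next,

$$y\in\Pi,\quad v_j\cdot y=M\beta_j\quad\Longrightarrow\quad F_j(y)\ge1.\tag{10}$$

This is immediate for $j\notin\mathcal E$. For $j\in\mathcal E$, two applications of the concavity of the logarithm give

$$\sum_i\ln(1-y_i+y_ir_{ji})\ge\sum_iy_i\Big[v_{ji}\ln\frac{\beta_j}{\alpha_j}+(1-v_{ji})\ln\frac{1-\beta_j}{1-\alpha_j}\Big]=MD_j,$$

and $\theta M=t$.

**Step 2: Few active constraints.** Choose $\tau>0$ with $\lfloor S+\tau M\rfloor=\lfloor S\rfloor$. Let $y$ minimize $F(y)-\tau\|y\|_2^2$ over $\Pi$. Since $\|y\|_2^2\le M$, (9) gives $F(y)\le S+\tau M$. By (10), the set $T=\{j:v_j\cdot y=M\beta_j\}$ has at most $S$ elements.

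**Step 3: Few fractional coordinates.** Let $I=\{i:0<y_i<1\}$. For $j\in\mathcal E$, define $g_j\in\mathbb R^I$ by $g_{ji}=(r_{ji}-1)/(1-y_i+y_ir_{ji})$. Put

$$G=\sum_{j\in\mathcal E}F_j(y)\,g_jg_j^\top,$$

and let $\Lambda$ be the diagonal part of $G$. Along a direction $u$ supported on $I$, the second derivative of the minimized function is

$$\theta\big(\theta\,u^\top Gu-u^\top\Lambda u\big)-2\tau\|u\|_2^2.\tag{11}$$

Since $G$ is positive semidefinite, we can write $G=\Lambda^{1/2}C\Lambda^{1/2}$, where $C$ is positive semidefinite with diagonal entries in $\{0,1\}$. The trace of $C$ is at most $|I|$, so at most $\theta|I|$ of its eigenvalues exceed $1/\theta$. Require $\Lambda^{1/2}u$ to be orthogonal to the corresponding eigenvectors. Then $\theta u^\top Gu\le u^\top\Lambda u$, and (11) is negative unless $u=0$.

Require also that $\sum_iu_i=0$, $c\cdot u=0$, and $v_j\cdot u=0$ for $j\in T$. Then $y\pm\epsilon u\in\Pi$ for small $\epsilon>0$, so minimality forces $u=0$. We have imposed at most $\theta|I|+2+S$ homogeneous linear equations on $|I|$ unknowns. Consequently,

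$$|I|\le\frac{2+S}{1-\theta}.$$

**Step 4: Counting the support.** At most $M$ coordinates of $y$ equal one, and fewer than $M$ do if $I\ne\emptyset$. The vector $w=y/M$ is $\beta$-feasible and has cost at most $c\cdot p$. Its number of nonzero entries is less than

$$\frac t\theta+\frac{2+S}{1-\theta}.$$

Taking $\theta=\sqrt t/(\sqrt t+\sqrt{2+S})$ proves (2). The right side of (2) is at most $2t+2S(t)+4$, so $K<2\kappa+4$.

### D.2 Lower bound

Let $k=K+1$ and $t=10^5k$. We bound the contributions of three classes of constraints to $S(t)$.

**Constraints with $k\beta_j\le1$.** Their ratios $\alpha_j/\beta_j$ sum to at most $k$. Otherwise, Theorem 1(b) and Proposition 1 would give $K\ge k+2$.

**Constraints with $k(1-\alpha_j)\le1$.** There are fewer than $k$ of them. Otherwise, number $k$ of them as $1,\dots,k$, and take $k$ decisions with $v_{jj}=0$ and $v_{ji}=1$ for $i\ne j$. The uniform measure has risks $1-1/k\le\alpha_j$. Since $\beta_j<1$, every $\beta$-feasible measure uses all $k$ decisions. This contradicts $K<k$.

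**The remaining constraints.** Assign to constraint $j$ the integer $L=\max\{1,\lceil1400kD_j\rceil\}$. Then (4) holds, and $tD_j\ge70(L-1)$. By Lemma 2, fewer than $2\cdot10^4\cdot4^Lk$ constraints receive the value $L$. This class therefore contributes at most

$$\sum_{L\ge1}2\cdot10^4\cdot4^Lk\,e^{-70(L-1)}\le9\cdot10^4k.$$

Altogether, $S(t)\le2k+9\cdot10^4k\le10^5k$. Since $K\ge2$,

$$\kappa\le t+S(t)\le2\cdot10^5(K+1)\le3\cdot10^5K.\qquad∎$$

## Appendix E. Proofs of Corollaries 1 and 2

For Corollary 1, we have $\kappa=\min\{ma/b,\ \min_{t\ge0}(t+me^{-tD})\}$. The inner minimum equals $m$ if $mD\le1$, and $(1+\ln(mD))/D$ otherwise. Hence

$$\kappa=\min\Big\{\frac{ma}b,\ \frac{1+\max\{0,\ln(mD)\}}D\Big\}.$$

The claim follows from (3) and $K\ge2$. ∎

For Corollary 2, fix a feasible $\mu$. Let $k$ be the largest number of points that the relevant bound allows, computed from the full series, which we may assume converges. Let $Z_m\subset\mathcal U_k\times\mathcal X^k$ consist of the points that satisfy the first $m$ constraints at the levels $\beta_j$ and have cost at most $\int J\,d\mu$. These sets are nested, nonempty by Theorem 1(a) or (2), and compact by Proposition 2. Their intersection is therefore nonempty. ∎
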